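# From Two Gamma Integrals to the Joint Evidence Law

Claude

*Autonomous unpublished manuscript*

*A short proof, with finite-sample bounds, for informative absence in language learning*

## Abstract

An expression that is never heard may be prohibited, or it may merely be rare. How quickly does continued absence favor the first explanation? Zhao's joint evidence law answers this question for a hierarchical Beta model: the likelihood of complete absence decays as a power of a single scale $T$, which combines the number of contexts with the number of observations in each. We give a short proof of the law, with its exact constant, for all positive parameters and all patterns of growth. The only estimate is $1+u\le e^u$. Applied to the shared usage rate, it bounds the likelihood above by a Gamma integral. Applied to the odds of that rate, it bounds the likelihood below by a second Gamma integral, asymptotically equal to the first. The proof needs no Taylor expansion, no splitting of the integral, and no interchange of limit and integral. Its bounds hold at every sample size and give a relative error of order $1/T$, uniformly in the concentration parameter.

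**Keywords:** indirect negative evidence; context diversity; hierarchical Bayesian inference; Beta integral; finite-sample bounds.

## 1. Introduction

English speakers say both *The ball rolled* and *She rolled the ball*. They also say *The rabbit disappeared*, but they avoid *She disappeared the rabbit*. In this familiar example, a child may hear many speakers on many occasions without once encountering the last form. Each speaker might happen to use it rarely, and so might the community as a whole. How much evidence against the form does such a history contain?

Bayesian accounts measure this evidence by how unlikely the history would be if the form were allowed. Perfors, Tenenbaum, and Wonnacott [1] used hierarchical inference to model the learning of restrictions on verbs, and Hsu and Griffiths [2] showed that learners' use of absence depends on how they believe the input was sampled. Zhao [3] considered a learner who is uncertain about both the usage rate in each context and the mean shared across contexts. The central mathematical result of that paper, the **joint evidence law** (its Proposition 1), gives the exact asymptotic likelihood of complete absence as contexts multiply, lengthen, or do both.

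The only earlier proof of the law known to us is Zhao's [3, Supplement S2]. It cuts the likelihood integral in two, expands the logarithm of the conditional likelihood with a uniform remainder, rescales, applies dominated convergence, and estimates the remaining piece separately. The upper bound on the conditional likelihood that we use already serves there to dominate the integrand. Thibaux and Jordan [4] had earlier used Gamma-shaped upper bounds for posterior sampling in hierarchical Beta models.

We show that the likelihood lies between two explicit Gamma integrals, so that the law follows by a squeeze. Two observations make this possible. The first omission supplies a factor that cancels any singularity of the prior at rate one, which gives an upper bound over the whole range of rates. Passing from the rate to its odds then gives a lower bound of the same shape. Section 2.2 contains the complete proof, which uses no result of [3].

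## 2. Theory

### 2.1 Omissions under a shared uncertain mean

We work in the model of [3]. Let $A,B,\kappa>0$. If the expression is permitted, its shared mean rate $\mu$ and its rate $\theta_c$ in context $c$ are drawn as

$$\mu\sim\operatorname{Beta}(A,B),\qquad \theta_c\mid\mu\sim\operatorname{Beta}\bigl(\kappa\mu,\kappa(1-\mu)\bigr).$$

The local rates are independent given $\mu$. Given these rates, each occasion in context $c$ independently produces the expression with probability $\theta_c$. By the formula for Beta moments, $n$ omissions in one context have conditional probability

$$m_n(\mu)=\prod_{j=0}^{n-1}\frac{\kappa(1-\mu)+j}{\kappa+j}=\prod_{j=0}^{n-1}(1-w_j\mu),\qquad w_j=\frac{\kappa}{\kappa+j}.\tag{1}$$

The likelihood of $n$ omissions in each of $C$ contexts is therefore

$$L_{C,n}=\frac{1}{\mathrm B(A,B)}\int_0^1\mu^{A-1}(1-\mu)^{B-1}m_n(\mu)^C\,d\mu,\tag{2}$$

where $\mathrm B(A,B)=\Gamma(A)\Gamma(B)/\Gamma(A+B)$. A prohibited expression is absent with certainty, so the evidence against permission is $I_{C,n}=-\log L_{C,n}$. We write

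$$d_n=\sum_{j=0}^{n-1}w_j,\qquad T=Cd_n,\qquad K=\frac{\Gamma(A)}{\mathrm B(A,B)}=\frac{\Gamma(A+B)}{\Gamma(B)}.$$

Thus $m_n(\mu)^C$ is a product of factors $1-w\mu$ whose weights $w$ lie in $(0,1]$ and sum to $T$. At least one weight equals one, because $w_0=1$. In particular, $T+B-1>0$.

### 2.2 Two Gamma integrals enclose the likelihood

These properties of the weights are enough to determine the likelihood up to a bounded shift in $T$. Equation (4) below is Zhao's law.

**Proposition 1 (joint evidence law, with bounds).** For all $A,B,\kappa>0$ and all integers $C,n\ge1$,

$$\boxed{\frac{K}{(T+A+B)^{A}}\;\le\;L_{C,n}\;\le\;\frac{K}{(T+B-1)^{A}}.}\tag{3}$$

Hence, with $A,B,\kappa$ fixed and $C,n$ varying in any way such that $Cd_n\to\infty$,

$$L_{C,n}\sim\frac{\Gamma(A+B)}{\Gamma(B)}(Cd_n)^{-A},\qquad I_{C,n}=A\log(Cd_n)+O(1).\tag{4}$$

**Proof.** For $0<\mu<1$, let $x=\mu/(1-\mu)$ be the odds. For $0<w\le1$, the inequality $1+u\le e^u$ gives

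$$e^{-wx}\le 1-w\mu\le e^{-w\mu},\tag{5}$$

the left side because $\frac1{1-w\mu}=1+\frac{w\mu}{1-w\mu}\le1+wx\le e^{wx}$.

For the upper bound, move one factor $1-\mu$ from $m_n(\mu)^C$ into $(1-\mu)^{B-1}$ in (2). This gives $(1-\mu)^B\le e^{-B\mu}$. The remaining factors have total weight $T-1$, so the right side of (5) yields

$$\mathrm B(A,B)\,L_{C,n}\le\int_0^\infty\mu^{A-1}e^{-(T+B-1)\mu}\,d\mu=\frac{\Gamma(A)}{(T+B-1)^A}.$$

For the lower bound, change the variable in (2) to $x$, using $\mu=x(1-\mu)$ and $d\mu=(1-\mu)^2\,dx$. The left side of (5) yields

$$\begin{aligned}\mathrm B(A,B)\,L_{C,n}&=\int_0^\infty x^{A-1}(1-\mu)^{A+B}m_n(\mu)^C\,dx\\&\ge\int_0^\infty x^{A-1}e^{-(T+A+B)x}\,dx=\frac{\Gamma(A)}{(T+A+B)^A}.\end{aligned}$$

This proves (3). Both bounds are asymptotic to $KT^{-A}$ as $T\to\infty$, which gives the first part of (4). Taking logarithms gives the second. $\square$

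The bounds also make the $O(1)$ term explicit. For every $C$ and $n$,

$$A\log\Bigl(1+\frac{B-1}{T}\Bigr)\le I_{C,n}-A\log T+\log K\le A\log\Bigl(1+\frac{A+B}{T}\Bigr).\tag{6}$$

Thus $I_{C,n}=A\log T-\log K+O(1/T)$, with an implied constant that depends only on $A$ and $B$. The law therefore remains valid when $\kappa$ varies along with $C$ and $n$. The order $1/T$ cannot be improved in general: for $A=n=1$ we have $L_{C,1}=B/(B+T)$, and the middle expression in (6) equals $\log(1+B/T)$.

### 2.3 Unequal contexts and positive experience obey the same bounds

A learner rarely hears every speaker equally often, and may already know something about the shared rate from related expressions. Zhao models the second kind of experience by auxiliary probes, and extends the law to a fixed number of them [3, Supplement S4]. Finite-sample bounds allow the contexts to differ and the number of probes to grow.

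**Proposition 2 (unequal contexts and calibration).** Let context $c\in\{1,\dots,C\}$ have concentration $\kappa_c>0$ and contain $n_c\ge1$ omissions, and put

$$T=\sum_{c=1}^{C}\sum_{j=0}^{n_c-1}\frac{\kappa_c}{\kappa_c+j}.$$

Suppose the learner has seen $k$ successes in $M\ge0$ probes. Given $\mu$, the probes are $\operatorname{Bernoulli}(\mu)$, independent of one another and of the target history. Then the likelihood $L$ of the omissions, given the probes, satisfies (3) with $(A,B)$ replaced by $(A+k,\,B+M-k)$ throughout, including in $K$. In particular, for fixed $A$ and $B$,

$$L\sim\frac{\Gamma(A+B+M)}{\Gamma(B+M-k)}\,T^{-(A+k)}\qquad\text{whenever}\quad\frac{(k+1)(M+1)}{T}\to0.\tag{7}$$

The probes change only the Beta parameters, and unequal contexts change only the list of weights. Supplement S1 gives the details. We next examine how narrow the bounds are for short histories.

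## 3. Methods

We evaluated (3) for the example in [3, Section 4.2], where sixteen omissions are divided equally among one, four, or sixteen contexts. The parameters are $A=1$ and $B=\kappa=4$. The bounds are then $4/(T+5)$ and $4/(T+3)$, and the leading term of the law is $4/T$. We rounded the bounds outward and compared them with the likelihoods reported in that paper. The comparison is an illustration and plays no part in the proofs.

## 4. Results

Each reported likelihood lies within its bounds.

| Contexts $C$ | Omissions per context $n$ | $T$ | Lower bound | Likelihood in [3] | Upper bound | Leading term |
|---:|---:|---:|---:|---:|---:|---:|
| 1 | 16 | 6.858 | 0.337 | 0.379 | 0.406 | 0.583 |
| 4 | 4 | 12.152 | 0.233 | 0.250 | 0.264 | 0.329 |
| 16 | 1 | 16.000 | 0.190 | 0.200 | 0.211 | 0.250 |

At this exposure, both bounds are closer to the likelihood than the leading term is. The three intervals are also disjoint, so they establish the ordering of the three histories without numerical integration.

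## 5. Discussion

### 5.1 Why neither a cutoff nor an expansion is needed

The earlier proof has to overcome two obstacles. First, the prior factor $(1-\mu)^{B-1}$ is unbounded when $B<1$, and Zhao handles this by treating the region away from zero separately. Here a single omission raises the exponent from $B-1$ to $B>0$, after which the prior factor can be estimated like all the others.

Second, the upper estimate $m_n(\mu)^C\le e^{-T\mu}$ must be shown to lose nothing in the limit. This is the purpose of the Taylor remainder, its control through $\sum_j w_j^2$, the rescaling, and dominated convergence in [3]. The reverse estimate $m_n(\mu)^C\ge e^{-Tx}$ replaces all four steps. It gives the correct constant because the change to odds turns $\mu^{A-1}\,d\mu$ into $x^{A-1}\,dx$ times a positive power of $1-\mu$, and that power only shifts $T$ by a constant.

### 5.2 Classical ingredients and the scope of the argument

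The individual ingredients are classical. Inequality (5) is a weighted form of a standard pair of exponential bounds, and the change to odds connects the two usual integrals for the Beta function [5, Sections 4.2 and 6.2]. A similar squeeze, $1-t^2\le e^{-t^2}\le(1+t^2)^{-1}$, underlies a textbook evaluation of the Gaussian integral [6]. For $n=1$, Equation (3) is an inequality for a ratio of Gamma functions, of the kind Wendel [7] used to prove $\Gamma(y+A)/\Gamma(y)\sim y^A$, and we claim no novelty for that case. Our proof assumes neither that limit nor Stirling's formula.

The contribution is to apply this squeeze directly to the hierarchical likelihood, where uniformity in $C$ and $n$ then requires no further work. Like the law it proves, the argument concerns the Beta hierarchy. Other distributions of local rates need not have the product form (1).

## 6. Conclusion

The joint evidence law follows from one elementary inequality, used once for the shared rate and once for its odds. The same calculation shows that the likelihood of any history of omissions in this model equals $K(T+s)^{-A}$ for some $s$ between $B-1$ and $A+B$. Zhao's scale $T$ thus describes the evidence in an absence from the first observation onward.

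## Data and code

No new data or code were used. The comparison likelihoods in Section 4 are quoted from [3].

## Supplement

### S1. Why the bounds extend to unequal contexts and calibration

**Proof of Proposition 2.** Put $A'=A+k$, $B'=B+M-k$, and $K'=\Gamma(A'+B')/\Gamma(B')$. The probes multiply the prior density by $\mu^k(1-\mu)^{M-k}$, so the posterior distribution of $\mu$ is $\operatorname{Beta}(A',B')$. By (1) and conditional independence,

$$L=\frac1{\mathrm B(A',B')}\int_0^1\mu^{A'-1}(1-\mu)^{B'-1}\prod_{c=1}^{C}\prod_{j=0}^{n_c-1}\Bigl(1-\frac{\kappa_c}{\kappa_c+j}\,\mu\Bigr)\,d\mu.$$

The weights lie in $(0,1]$, sum to $T$, and include a weight equal to one. The proof of (3) used no other property of the weights, so

$$K'(T+A'+B')^{-A'}\le L\le K'(T+B'-1)^{-A'}.$$

For $T>1$, taking logarithms and using $B'>0$ and $\log(1+u)\le u$ gives

$$-\frac{(A+k)(A+B+M)}{T}\le\log\frac{L}{K'T^{-A'}}\le\frac{A+k}{T-1}.$$

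If $(k+1)(M+1)/T\to0$ with $A$ and $B$ fixed, then $T\to\infty$ and both outer expressions tend to zero. This proves (7). $\square$
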